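# Uniformly Bounded Loss with One Re-solve: Optimal Update Frequency in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantity-based network revenue management, the policies known to have bounded regret without a nondegeneracy assumption either re-solve a linear program (LP) on the order of $\log\log T$ times or update a network-wide state in every period. We determine how much coordination is needed. Call it a *review* when the information of the customer classes is pooled. With $K$ reviews, the optimal regret is of order $T^{1/2^{K+1}}$, with constants that do not depend on $K$. Hence $\log_2\log T+O(1)$ reviews are necessary and sufficient for bounded regret. The upper bound holds for all capacities and is attained by a booking limit policy that re-solves the LP only once. When arrival rates are unknown, the minimax regret is of order $T^{2/(2^K+1)}$, which improves the known bound by a power of $T$.

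## 1. Introduction

An airline or a hotel must answer each booking request immediately, and one request may draw on several limited resources. This is the quantity-based *network revenue management* (NRM) problem. Its dynamic program is too large to solve, so controls are computed from an LP and refreshed from time to time. Bumpensanti and Wang (2020) proved that $O(\log\log T)$ refreshes keep the expected loss bounded, uniformly in the horizon $T$ and the capacities. We ask how many refreshes are needed, and what loss is attainable with fewer.

A refresh has two costs. Information on all classes is collected and new controls are sent out, which we call a review. Usually an LP is solved as well. We count the two separately.

### 1.1 LP approximation and re-solving heuristics

Static LP-based controls lose $O(\sqrt T)$ (Gallego and van Ryzin 1997). Reiman and Wang (2008) reduce this to $O(T^{1/4+\epsilon})$ with one re-solve at a random time. Jasin and Kumar (2012) obtain bounded loss when the LP is nondegenerate. Bumpensanti and Wang (2020) remove that assumption, using about $3.8\log_2\log T$ re-solves. Vera and Banerjee (2021) remove it by re-solving in every period, and Banerjee and Freund (2025) need $O(\log\log T)$ re-solves in expectation.

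The work closest to ours is Li, Wang and Zhang (2024). With $K$ reviews, each of which solves an LP, their regret is $O(T^{(1/2+\epsilon)^{K+1}})$ for known demand and $O(T^{(1/2+\epsilon)^{K-1}})$ for unknown demand. With $O(\log\log T)$ reviews it is bounded. We know of no earlier lower bound on the number of reviews.

Other policies save LP solves by updating a network-wide state in every period. Gupta (2024) and He et al. (2025) solve one LP and assume nondegeneracy. Li and Zhang (2026) need neither an LP nor nondegeneracy, and they allow more general arrivals than we do. Their result shows that the LP count alone has no lower bound. The number of reviews does have one.

### 1.2 Main contributions

First, we give a policy with $K$ reviews and regret $O(T^{1/2^{K+1}})$, where the constant is independent of $K$, $T$ and the capacities (Theorem 1). Only the first review solves an LP. Each later review is a matrix-vector product. Bounded regret therefore needs one re-solve and $\lceil\log_2\log T\rceil$ reviews.

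Second, we prove a matching lower bound for every $K$ (Theorem 2). It allows review times to be chosen by continuously watching the whole system. For generic prices, it applies to every instance except those on which static booking limits already have bounded regret (Proposition 5).

Third, we find the exact rate for unknown demand (Theorems 3 and 4). For $K=1,2,3$ its exponents are $2/3$, $2/5$ and $2/9$. The previous exponents were $1$, $1/2+\epsilon$ and $1/4+\epsilon$.

| Rates | Source | Regret | LPs solved | Reviews |
|---|---|---|---|---|
| known | Bumpensanti and Wang | $O(1)$ | $O(\log\log T)$ | $\approx3.8\log_2\log T$ |
| known | Li, Wang and Zhang | $O(T^{(1/2+\epsilon)^{K+1}})$ | $K+1$ | $K$ |
| unknown | Li, Wang and Zhang | $O(T^{(1/2+\epsilon)^{K-1}})$ | $K$ | $K$ |
| either | Li and Zhang | $O(1)$ | $0$ | every period |
| known | **Theorems 1, 2** | $\Theta(T^{1/2^{K+1}})$ | $2$ | $K$ |
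| unknown | **Theorems 3, 4** | $\Theta(T^{2/(2^K+1)})$ | $O(1)$ on average | $K$ |

*Table 1. Guarantees without nondegeneracy. The second through fourth rows are stated for one arrival per period, the others for Poisson arrivals.*

### 1.3 Other related work

Several ingredients of our policy are borrowed. The acceptance rule is a booking limit form of the "one half" rule of Arlotto and Gurvich (2019) and Vera and Banerjee (2021). Li, Wang and Zhang (2024) apply a similar rule between re-solves. Triggered re-solving times go back to Reiman and Wang (2008) and also appear in Banerjee and Freund (2025). Linear corrections in place of re-optimization appear, under nondegeneracy, in Jasin (2014). Lipschitz continuity of LP solutions is classical (Mangasarian and Shiau 1987). A $\log\log T$ threshold also arises in batched bandits (Perchet et al. 2016).

The new ingredients are the proof that one basis suffices on degenerate instances, the lower bounds, and the learning schedule.

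### 1.4 Notation

We write $\|\cdot\|$ for the maximum norm and its operator norm, and $x^\pm$ for positive and negative parts. The symbol $\log$ is the natural logarithm. The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the data $A,r,L,\lambda_{\min},\lambda_{\max}$ defined below, and never on $T$, $C$ or $K$.

## 2. Problem Formulation and Approximations

The horizon is $[0,T]$ with $T\ge1$. Requests of classes $j=1,\dots,n$ arrive as independent Poisson processes $\Lambda_j$ with rates $\lambda_j\in[\lambda_{\min},\lambda_{\max}]$, where $\lambda_{\min}=\min_j\lambda_j>0$. We write $\Lambda_j(s,t]$ for the number of arrivals in $(s,t]$.

There are $m$ resources with capacity vector $C\ge0$. Serving a class $j$ request earns $r_j>0$ and consumes the column $A_j\ge0$ of a matrix $A=(a_{lj})$. The smallest and largest positive entries of $A$ are $a_{\min}$ and $a_{\max}$. Put
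$$M(t)=\Lambda(t)-\lambda t,\qquad D(t)=\Lambda(t)+\lambda(T-t).$$
Thus $D(t)$ is the forecast of total demand, $D(T)=\Lambda(T)$, and $D(t)-D(s)=M(t)-M(s)$.

### 2.1 The deterministic LP and the hindsight optimum

For a demand vector $d\ge0$, let
$$V(d)=\max\{r^\top z:\ Az\le C,\ 0\le z\le d\}.\tag{1}$$
The deterministic LP has $d=\lambda T$, and the hindsight optimum is $V^{\rm HO}=V(\Lambda(T))$. The revenue $V^\pi$ of any policy is at most $V^{\rm HO}$. The *regret* of $\pi$ is $v^{\rm HO}-v^\pi=\mathrm E[V^{\rm HO}-V^\pi]$. It bounds the loss against the optimal online policy.

Adding slack variables turns the constraints of (1) into
$$Hx=(C,d),\qquad x=(z,u,v)\ge0,\qquad H=\begin{pmatrix}A&I&0\\I&0&I\end{pmatrix}.$$
Let $L\ge1$ be an upper bound on $\|H_B^{-1}\|$ over all bases $B$. It depends only on $A$. For totally unimodular $A$ one may take $L=m+n$.

We break ties by the usual perturbation. Each nonbasic reduced cost is a nonzero linear function of the price vector. So we can fix $\tilde r$ near $r$ such that none of them vanishes, and those that are nonzero at $r$ keep their sign. Call a basis *regular* if all its nonbasic reduced costs under $\tilde r$ are negative.

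Let $x^B(d)$ be the basic solution of $B$, an affine function of $d$, and let $z^B(d)$ be its $z$-part. For every $d\ge0$, some regular basis is feasible. Its solution is the unique optimum under $\tilde r$ and is also optimal under $r$. We denote its $z$-part by $z^*(d)$ and put $\bar z=z^*(\Lambda(T))$.

### 2.2 Review policies

Let $\mathcal F_t$ be generated by all arrivals up to time $t$ and an independent random seed $U$.

**Definition 1.** A *review policy* has stopping times $0=\sigma_0\le\sigma_1\le\dots\le T$. During $(\sigma_k,\sigma_{k+1}]$, it approves or refuses a class $j$ request as a function of $U$, the history of all classes up to $\sigma_k$, and the arrivals of class $j$ up to the current time. An approved request is served if capacity permits, and is *blocked* otherwise. The number of reviews is $N=|\{k\ge1:\sigma_k<T\}|$. A *$K$-review policy* has $N\le K$.

We write $\tau_k=T-\sigma_k$ for the time remaining at review $k$.

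The definition covers probabilistic allocation, bid prices and partitioned booking limits, with each update counted as a review. In particular, it covers the policies of Reiman and Wang and of Bumpensanti and Wang. A rule that reads the remaining capacity for any purpose other than the feasibility check spends a review on each reading.

## 3. A Two-Class Example

This section is informal. Take one resource, two classes of rate one, unit consumption, $r_1>r_2$ and $C=1.5T$. In hindsight, class 2 should receive $C-\Lambda_1(T)$ units.

A review with time $\tau$ remaining determines this quota up to an error of order $\sqrt\tau$. Class 2 can correct that error only while about $\sqrt\tau$ of its own requests are still to come. The next review is therefore due when about $\sqrt\tau$ time remains. After $K$ reviews the remaining time is about $T^{1/2^K}$, and the uncorrected error is its square root.

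The same scales explain why one re-solve is enough. After the first review, the forecast moves by only about $T^{1/4}$. Before it, demand noise has spread the forecast over a range of order $\sqrt T$. So the optimal basis changes again with probability about $T^{-1/4}$, and ignoring the change costs about $T^{1/4}$. The expected cost is bounded even if the initial LP is degenerate.

## 4. A Heuristic with One Re-solve

### 4.1 Definition of the SBL algorithm

Let $y_j(t)$ count the class $j$ requests approved by time $t$. Given a target $w\in\mathbb R^n$ and a slope $\eta\ge0$, the *sloped booking limit* approves a class $j$ request at time $t$ if and only if
$$y_j(t-)+1\le w_j-\eta\,(T-t).\tag{2}$$
Holding back $\eta(T-t)$ units leaves room to move the target in either direction later.

> **Algorithm 1: Sloped Booking Limits (SBL), with budget $K\ge0$**
>
> 1. Set $\eta=\lambda_{\min}/2$ and $\delta=\lambda_{\min}/(8L)$. Solve (1) to get $w^0=z^*(\lambda T)$.
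> 2. During $(\sigma_k,\sigma_{k+1}]$, apply (2) with target $w^k$. Here $\sigma_{K+1}=T$, and for $k<K$,
> $$\sigma_{k+1}=\inf\{t\ge\sigma_k:\ \|D(t)-D(\sigma_k)\|\ge\delta(T-t)\}.$$
> 3. At the first review, solve (1) with $d=D(\sigma_1)$ and store a feasible regular basis $B$.
> 4. At every review $k\ge1$, set $w^k=z^B(D(\sigma_k))$.

The trigger uses the maximum norm, so each class can monitor its own coordinate. Apart from the capacity check, the classes exchange nothing between reviews.

### 4.2 Analysis of the SBL policy

**Theorem 1.** *For all $T\ge1$, $C\ge0$ and $K\ge0$, SBL solves at most two LPs, makes at most $K$ reviews, and satisfies*
$$v^{\rm HO}-v^{\rm SBL}\le c\,T^{1/2^{K+1}}.$$
*In particular, if $K\ge\log_2\log T$, its regret is bounded by a constant independent of $T$ and $C$.*

The proof, in Appendix A, rests on two propositions. The first is a sample-path statement: an error in the target is harmless if it is small compared with the remaining time. Define
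$$R(t)=\|M(T)-M(t)\|,\qquad \Gamma=\sup_{t\le T}\big[(L+1)R(t)-\lambda_{\min}(T-t)/5\big].$$

**Proposition 1.** *Apply (2) with left-continuous step functions $w(t)$ and $\eta(t)$. Fix a sample path, $t_0\in[0,T]$ and $\rho\ge0$. Suppose that for all but finitely many $t\in(t_0,T]$,*
$$0.4\lambda_{\min}\le\eta(t)\le0.6\lambda_{\min},\qquad \|w(t)-\bar z\|\le\lambda_{\min}(T-t)/5+LR(t)+\rho.\tag{3}$$
*Then $V^{\rm HO}-V^\pi\le c\,(1+\rho+\Gamma+\|\Lambda(t_0)\|)$. Moreover, $\mathrm E\Gamma\le c$.*

The second says that a basis computed late enough can be kept until the end.

**Proposition 2.** *Let $\sigma\le T$ be a stopping time with*
$$\delta\,(T-\sigma-\sqrt T)\le\sup_{s\le\sigma}\|M(s)\|.$$
*Let $d\ge0$ be $\mathcal F_\sigma$-measurable, and let $B$ be a regular basis that is feasible at $d$. Then $\Phi=\|z^B(\Lambda(T))-\bar z\|$ satisfies*
$$\mathrm E\Phi\le c\,(1+\mathrm E\|d-D(\sigma)\|).$$

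### 4.3 A fixed review calendar

The policy of Bumpensanti and Wang fixes its review times in advance and does not need to know $L$. Both features can be kept at the price of one more LP.

**Proposition 3.** *Let $T\ge e^4$, $K=\lfloor\log_2\log T\rfloor$ and $u_k=2^{-k}\log T$. Run SBL with the deterministic times $\tau_k=u_k^2e^{u_k}$, $1\le k\le K$. Solve (1) at the first two reviews, and keep the second basis afterwards. The regret is at most $c$.*

## 5. Lower Bounds on the Number of Reviews

In this section $C=bT$ for a fixed vector $b$, and constants may depend on the instance $(A,r,\lambda,b)$. Let $f(d)$ be the value of (1) with capacity $b$. This function is concave and piecewise linear.

**Definition 2.** The instance is *coupled* if $\lambda$ belongs to a full-dimensional polyhedron $P\subset\mathbb R^n_+$ on which $f$ is affine and $0<\partial f/\partial d_i<r_i$ for some class $i$.

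In words, an extra class $i$ request is worth serving, but it displaces other revenue. The example of Section 3 is coupled for every $b\in[1,2]$, including the degenerate endpoints.

**Theorem 2.** *Fix a coupled instance.*

1. *For all $T\ge1$ and $K\ge0$, every $K$-review policy satisfies*
$$1+v^{\rm HO}-v^\pi\ge c\,T^{1/2^{K+1}}.$$
2. *If $\lambda$ is interior to $P$, every review policy with regret at most $R_0$ satisfies $\mathrm EN\ge\log_2\log T-c'$. The constant $c'$ depends only on the instance and $R_0$.*

By Theorem 1, the optimal online revenue is within a constant of $v^{\rm HO}$. Both parts therefore also hold for the loss against the optimal online policy.

To prove the theorem, fix a class $i$ and a resource $l$ with $a_{li}>0$. Define the *waste*
$$X=(\text{capacity of }l\text{ unused at time }T)+(\text{number of class }i\text{ requests not served}).$$
For $X$ to be small, the other classes must leave almost exactly the room that class $i$ turns out to need. The next result limits how well they can do so.

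**Proposition 4.** *For every review policy, every capacity vector, $0\le k\le K+1$, $x\ge1$ and $s>0$,*
$$\mathrm P(X\le x,\ N\le K,\ \tau_k\ge s)\le c\left(\frac{x}{s^{1/2^{K+1-k}}}\right)^{1/3},$$
*where $c$ depends only on $A$, $\lambda_{\min}$ and $\lambda_{\max}$.*

For generic prices, coupling is the only obstacle to bounded regret without reviews.

**Proposition 5.** *Suppose that no basis has a zero nonbasic reduced cost under $r$. If the instance is not coupled, static partitioned booking limits have regret bounded in $T$.*

The proofs are in Appendix B.

## 6. Unknown Arrival Rates

Suppose now that $\lambda$ is unknown. Put $\hat\lambda(t)=\Lambda(t)/t$ and $\hat D(t)=T\hat\lambda(t)$. For $K\ge1$, let
$$g=T^{2/(2^K+1)},\qquad g_k=g^{2^{k-1}}\quad(1\le k\le K).$$

We may assume $g\ge4$. Otherwise we lower $K$ to the largest value for which $g\ge4$, which leaves $g<16$. If no such value exists, then $T<8$ and refusing everyone has bounded regret. Note that
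$$g_K=T/\sqrt g\le T/2,\qquad g_K^2\ge T.$$

> **Algorithm 2: SBL with Learning (SBLL)**
>
> 1. Refuse all requests until $\sigma_1=g$.
> 2. At review $k$, set $\eta_k=\frac12\min_j\hat\lambda_j(\sigma_k)$ and $w^k=z^*(\hat D(\sigma_k))$. Store the basis $B$ of the first review with $\tau_k\le\sqrt T$. At later reviews, use $w^k=z^B(\hat D(\sigma_k))$ instead.
> 3. During $(\sigma_k,\sigma_{k+1}]$, apply (2) with $w^k$ and $\eta_k$. Here $\sigma_{K+1}=T$. For $k<K$, the time $\sigma_{k+1}$ is the first $t\ge\max\{\sigma_k,g_{k+1}\}$ with
> $$\|\hat D(t)-\hat D(\sigma_k)\|\ge\eta_k(T-t)/(4L).\tag{4}$$

The waiting times $g_k$ prevent a bad early sample from using up the review budget.

**Theorem 3.** *For all $T\ge1$, $C\ge0$ and $K\ge1$, SBLL makes at most $K$ reviews, solves at most $c$ LPs in expectation, and satisfies*
$$v^{\rm HO}-v^{\rm SBLL}\le c\,T^{2/(2^K+1)}.$$
*In particular, its regret is bounded if $K\ge\log_2\log T$.*

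**Theorem 4.** *Take one resource with $C=9T$ and four classes with unit consumption, prices $(4,3,2,1)$, and $\lambda_2=\lambda_3=\lambda_4=3$. For every $T\ge1$, $K\ge1$ and $K$-review policy that does not know $\lambda_1$, there is a $\lambda_1\in[1,8]$ such that*
$$1+v^{\rm HO}-v^\pi\ge c\,T^{2/(2^K+1)},$$
*where $c$ is an absolute constant.*

The exponent balances two losses. Waiting until time $g$ for the first review costs order $g$. The sample collected by then leaves a forecast error of $T/\sqrt g$, and each of the other $K-1$ reviews takes a square root of that error. The proofs are in Appendix C.

## 7. Conclusion and Discussion

Bounded regret in NRM takes $\log_2\log T+O(1)$ reviews, whether or not the arrival rates are known. With known rates, only one review has to solve an LP. For smaller budgets, we have determined the regret up to a constant factor.

We have not optimized the dependence of the constants on $A$ and $\lambda$. The lower bounds concern policies whose classes act separately between reviews, and they use the independence of the Poisson streams. The corresponding trade-off for correlated demand and for customer choice remains open.

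## Appendix A. Proofs for Section 4

Lemmas 1–3 are stated and proved in Appendix D. Throughout the appendices,
$$S_k=\sup_{\sigma_k\le t\le T}\|M(t)-M(\sigma_k)\|.$$

### A.1 Proof of Theorem 1

For $k<K$, right-continuity shows that the trigger inequality holds at $\sigma_{k+1}$. Hence $\delta\tau_{k+1}\le S_k$. By Lemma 2(a), there is a constant $c_0\ge1$ with $\mathrm E\tau_{k+1}\le c_0(\mathrm E\tau_k)^{1/2}$. Induction from $\tau_0=T$ gives $\mathrm E\tau_K\le c_0^2T^{1/2^K}$. Applying Lemma 2(a) once more,
$$\mathrm ES_K\le c\,T^{1/2^{K+1}}.$$

If $K\ge1$, the time $\sigma_1$ satisfies the hypothesis of Proposition 2. Taking $d=D(\sigma_1)$ gives $\mathrm E\Phi\le c$. If $K=0$, put $\Phi=0$. By Lemma 1(a),
$$\|w^k-\bar z\|\le\Phi+L\|D(\sigma_k)-D(T)\|.\tag{5}$$

Let $t\in(\sigma_k,\sigma_{k+1})$. If $k<K$, the trigger has not fired at $t$, so the last norm in (5) is at most $\delta(T-t)+R(t)$. If $k=K$, that norm is at most $S_K$. Since $L\delta\le\lambda_{\min}/5$, condition (3) holds with $t_0=0$ and $\rho=\Phi+LS_K$. Taking expectations in Proposition 1 proves the bound.

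Finally, $T^{1/2^{K+1}}\le\sqrt e$ when $K\ge\log_2\log T$. ∎

### A.2 Proof of Proposition 1

By the definition of $\Gamma$, condition (3) implies
$$\|w(t)-\bar z\|\le\rho'+0.4\lambda_{\min}(T-t)-R(t),\qquad\rho'=\rho+\Gamma+1.\tag{6}$$
This inequality and the bounds on $\eta(t)$ hold at every $t\in(t_0,T]$. For the exceptional times, take left limits and note that $R$ jumps by at most one.

Fix a class $j$. If its last approval occurs at a time $t>t_0$, then (2) and (6) give
$$y_j(T)\le w_j(t)-\eta(t)(T-t)\le\bar z_j+\rho'.$$
If there is no approval after $t_0$, then $y_j(T)\le\Lambda_j(t_0)$.

If its last refusal occurs at a time $t>t_0$, all later requests are approved. Using $\Lambda_j(t,T]\ge\lambda_{\min}(T-t)-R(t)$ and (6),
$$y_j(T)>w_j(t)-\eta(t)(T-t)-1+\Lambda_j(t,T]\ge\bar z_j-\rho'-1.$$
If there is no refusal after $t_0$, then $y_j(T)\ge\Lambda_j(T)-\Lambda_j(t_0)\ge\bar z_j-\Lambda_j(t_0)$.

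Combining these cases,
$$\|y(T)-\bar z\|\le\rho'+1+\|\Lambda(t_0)\|.$$

It remains to count blocked requests. If resource $l$ blocks a request, the approved consumption of $l$, including that request, exceeds $C_l$. The number of such requests is at most $1+((Ay(T))_l-C_l)^+/a_{\min}$. Since $A\bar z\le C$, the total number blocked is at most $c(1+\|y(T)-\bar z\|)$. This proves the revenue bound.

Reversing time and applying Lemma 2(b) with $\lambda_{\max}\theta=\lambda_{\min}/(5L+5)$ gives $\mathrm E\Gamma\le c$. ∎

### A.3 Proof of Proposition 2

Let $\psi$ range over the coordinates of the maps $x^{B'}(\cdot)$, for all regular bases $B'$. Each has the form $\psi(d)=\psi_0+\gamma^\top d$. The vector $\gamma$ belongs to a finite set determined by $A$ and satisfies $\|\gamma\|_1\le L$. By Lemma 1(b),
$$\Phi\le c\sum_\psi\mathbf 1\{\psi(d)\ge0\}\,\psi(D(T))^-.\tag{7}$$
Terms with $\gamma=0$ vanish. Fix a term with $\gamma\ne0$, and put $Z_t=\psi(D(t))$. This process jumps by $\gamma_j$ at class $j$ arrivals and has drift $-\gamma^\top\lambda$.

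Define $\phi(z)=(1-z)^2/4$ on $[-1,1]$ and $\phi(z)=z^-$ elsewhere. This function is convex, continuously differentiable and 1-Lipschitz, and $\phi(z)\ge z^-$. On the event $\{\psi(d)\ge0\}\in\mathcal F_\sigma$,
$$\phi(Z_\sigma)\le\tfrac14+L\|d-D(\sigma)\|.$$
Dynkin's formula gives
$$\mathrm E[\phi(Z_T)-\phi(Z_\sigma)\mid\mathcal F_\sigma]=\mathrm E\Big[\int_\sigma^T\sum_j\lambda_j\big(\phi(Z_t+\gamma_j)-\phi(Z_t)-\gamma_j\phi'(Z_t)\big)\,dt\ \Big|\ \mathcal F_\sigma\Big].$$
The integrand lies in $[0,c]$ and vanishes unless $|Z_t|\le1+L$. It therefore suffices to prove
$$\int_0^Tq(t)\,dt\le c,\qquad q(t)=\mathrm P(\sigma\le t,\ |Z_t|\le1+L).\tag{8}$$

We may assume $T\ge16$. Write $s=T-t$. If $s\ge2\sqrt T$ and $\sigma\le t$, the hypothesis on $\sigma$ gives
$$\sup_{t'\le t}\|M(t')\|\ge\delta s/2.\tag{9}$$
For $t\le T/2$, Lemma 2(a) and Chebyshev's inequality then give $q(t)\le c/T$.

For $t>T/2$, split $[0,t]$ into two equal halves, and choose $j$ with $\gamma_j\ne0$. Condition on all arrivals except the class $j$ arrivals in one half. The event $|Z_t|\le1+L$ confines the remaining Poisson count to at most $1+2(1+L)/|\gamma_j|$ values. By Lemma 2(d), its conditional probability is at most $c/\sqrt T$.

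If (9) holds, then in one of the two halves $M$ moves by at least $\delta s/4$ from its value at the start of that half. For each half, this event has probability at most $cT/s^2$ and is independent of the other half. Applying the previous bound to the other half gives
$$q(t)\le c\,T^{-1/2}\min\{1,\,T/s^2\}.$$
The integral of the right side over $s>0$ is a constant, which proves (8). The argument does not depend on $\psi_0$, so it is uniform in $C$. ∎

### A.4 Proof of Proposition 3

Since $u^2<e^u$ for $u\ge0$, we have $\tau_1<T$ and $\tau_2\le\sqrt T$. Proposition 2, applied at $\sigma_2$, gives $\mathrm E\Phi\le c$, and (5) holds as before. For $k<K$ and $t\in(\sigma_k,\sigma_{k+1})$,
$$\|D(t)-D(\sigma_k)\|\le\delta(T-t)+(S_k-\delta\tau_{k+1})^+.$$
So (3) holds with $t_0=0$ and
$$\rho=\Phi+LS_K+L\sum_{k<K}(S_k-\delta\tau_{k+1})^+.$$

We have $\tau_K\le4e^2$, so $\mathrm ES_K\le c$. For $k<K$, apply Lemma 2(b) from time $\sigma_k$ with $\theta=\delta\tau_{k+1}/(2\lambda_{\max}\tau_k)$. This gives
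$$\mathrm E(S_k-\delta\tau_{k+1})^+\le\frac{2n}{\theta}\,e^{-\theta\delta\tau_{k+1}/2}.$$
Now $\tau_k/\tau_{k+1}\le4e^{u_k/2}$ and $\tau_{k+1}^2/\tau_k\ge u_k^2/16$. The right side is therefore at most $c\exp(u_k/2-u_k^2/c)$. The $u_k$ are at least one and double as $k$ decreases, so these terms have a bounded sum. Proposition 1 completes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Proposition 4

We use the event $E(s)$ and the filtration $\mathcal H_t$ of Lemma 3. Each $\sigma_h$ is an $\mathcal H$-stopping time. Given $\mathcal H_{\sigma_h}$, the count $\Lambda_i(\sigma_h,T]$ is Poisson with mean $\lambda_i\tau_h$. Lemmas 3 and 2(d) thus give, for $x\le s''\le s'\le T$,
$$\mathrm P\big(X\le x,\ E(s''),\ \tau_h\ge s',\ \tau_{h+1}<s''\big)\le c\,s''/\sqrt{s'}.\tag{10}$$

Put $p=K+1-k$ and $\varepsilon=(x/s^{1/2^p})^{1/3}$. On $\{N\le K\}$ we have $\tau_{K+1}=0$. We may therefore assume that $p\ge1$, that $s\le T$, and that $\varepsilon$ is below a small constant, since otherwise the claim is trivial. Define
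$$s_0=s,\qquad s_{q+1}=\varepsilon\,2^{-(p-1-q)}\sqrt{s_q}\quad(0\le q<p).$$
Since $\sum_{h\ge0}2^{-h}=\sum_{h\ge0}h2^{-h}=2$,
$$s_p\ge s^{1/2^p}\varepsilon^2/4=x/(4\varepsilon)\ge x.$$
Backward induction shows that $s_0\ge s_1\ge\dots\ge s_p$. Hence $E(s_p)\subset E(s_q)$ for all $q$. For small $\varepsilon$, the mean $\lambda_is_p$ is at least twice the threshold in $E(s_p)$. Chebyshev's inequality gives $\mathrm P(E(s_p)^c)\le4/(\lambda_is_p)\le c\varepsilon$.

On $\{N\le K,\ \tau_k\ge s\}$, we have $\tau_k\ge s_0$ and $\tau_{k+p}=0<s_p$. So some $q<p$ has $\tau_{k+q}\ge s_q$ and $\tau_{k+q+1}<s_{q+1}$. By (10), the probability in the proposition is at most
$$c\varepsilon+c\sum_{q<p}\varepsilon\,2^{-(p-1-q)}\le c\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 2

Take an interior point of $P$ and an optimal dual solution $(p,\mu)\ge0$ there, with $p$ for the capacity constraints and $\mu$ for the demand constraints. The affine function $p^\top b+\mu^\top d$ is at least $f(d)$ and touches it at that point. It therefore equals $f$ on $P$, and $0<\mu_i<r_i$.

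Complementary slackness gives $z_i=d_i>0$, and then $p^\top A_i=r_i-\mu_i>0$. Choose $l$ with $p_la_{li}>0$, and define $X$ using this $i$ and $l$.

Let $z$ be the vector of served requests. Dual feasibility gives $r^\top z\le p^\top Az+\mu^\top z$. So on the event $F=\{\Lambda(T)/T\in P\}$,
$$V^{\rm HO}-V^\pi\ge p^\top(C-Az)+\mu^\top(\Lambda(T)-z)\ge\min\{p_l,\mu_i\}\,X.\tag{11}$$

*Part 1.* Near $\lambda$, the polyhedron $P$ coincides with a cone with apex $\lambda$ and nonempty interior. By the central limit theorem, there are $\alpha>0$ and $T_0$ with $\mathrm P(F)\ge2\alpha$ for $T\ge T_0$.

Put $x=\varepsilon T^{1/2^{K+1}}$ for a small constant $\varepsilon$. If $x<1$ or $T<T_0$, the claim is trivial. Otherwise, Proposition 4 with $k=0$ and $s=T$ gives $\mathrm P(X\le x)\le c\varepsilon^{1/3}\le\alpha$. By (11), the regret is at least $\alpha\min\{p_l,\mu_i\}\,x$.

*Part 2.* Here $\mathrm P(F^c)\le c/T$. For $0\le K\le\log_2\log T$, put $x_K=T^{1/2^{K+2}}$. By (11), Markov's inequality and Proposition 4,
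$$\mathrm P(N\le K)\le c/T+cR_0/x_K+c\,x_K^{-1/3}.$$
The numbers $\log x_K$ are at least $1/4$ and double as $K$ decreases. The right sides therefore have a bounded sum. The claim follows from $\mathrm EN=\sum_{K\ge0}\mathrm P(N>K)$. ∎

### B.3 Proof of Proposition 5

Work with capacity $b$ and $\tilde r=r$. A small box around $\lambda$ is covered by the full-dimensional regions $\{d:x^B(d)\ge0\}$ that contain $\lambda$, with $B$ regular. Fix such a basis, with dual solution $(p,\mu)$. By the assumption on $r$, a slack variable is nonbasic exactly when its dual variable is positive.

If $v_i$ is basic, changing $d_i$ changes only $v_i$.

If $v_i$ is nonbasic, then $z_i=d_i$ is basic and $0<\mu_i=r_i-p^\top A_i$. The instance is not coupled, so $p^\top A_i=0$. Every resource used by class $i$ therefore has a basic slack. Changing $d_i$ changes only $z_i$ and those slacks.

Thus, on the box, $z_j^*$ depends only on $d_j$. It is continuous, and on each piece it is either constant or equal to $d_j$. Since $z_j^*\le d_j$, it follows that $z_j^*=\min\{d_j,\beta_j\}$ for a constant $\beta_j$.

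Approve the first $\lfloor\beta_jT\rfloor$ requests of each class $j$. If $\Lambda(T)/T$ lies in the box, the approved vector is at most $\bar z$ and within one of it in each coordinate. Nothing is blocked, and the loss is at most $\sum_jr_j$. The complementary event has probability $O(T^{-2})$ by Lemma 2(a). By the Cauchy–Schwarz inequality, it contributes $O(1)$. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 3

Put $\varepsilon=\lambda_{\min}/(100L)$ and
$$\xi=\max\big\{1,\ \sup\{t>0:\|\hat\lambda(t)-\lambda\|>\varepsilon\}\big\},\qquad t_0=\min\{T,\max\{g,\xi^2\}\}.$$
Lemma 2(b) with $\lambda_{\max}\theta=\varepsilon/2$ gives $\|M(t)\|\le G_\theta+\varepsilon t/2$ for all $t$. Hence $\xi\le1+2G_\theta/\varepsilon$, so $\mathrm E\xi^8\le c$ and $\mathrm E\|\Lambda(t_0)\|\le cg$.

We will use the identity
$$\hat D(t)-D(t)=(T-t)M(t)/t\tag{12}$$
and the following fact.

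> **(F)** If $\sigma_k>\xi$, then $0.49\lambda_{\min}\le\eta_k\le0.51\lambda_{\min}$, and (4) fails for $\sigma_k\le t\le T/2$.

Indeed, the left side of (4) is then at most $2\varepsilon T=0.02\lambda_{\min}T/L$. The right side is at least $0.06\lambda_{\min}T/L$.

*Step 1: the stored basis.* Let $\sigma$ be the first $\sigma_k$ with $\tau_k\le\sqrt T$, allowing $\sigma_{K+1}=T$. Since $\sigma\ge T/2$, identity (12) gives $\|\hat D(\sigma)-D(\sigma)\|\le2S_0/\sqrt T$. Proposition 2 with $d=\hat D(\sigma)$ yields $\mathrm E\Phi\le c$. For every review $k\ge1$, Lemma 1(a) gives
$$\|w^k-\bar z\|\le\Phi+L\|\hat D(\sigma_k)-\Lambda(T)\|.$$

*Step 2: checking (3).* Let $t\in(\sigma_k,\sigma_{k+1})$ with $t>t_0$. Then $k\ge1$ and $t>\xi^2$.

Suppose first that $k<K$. We claim that (4) fails at $t$. If $t\ge g_{k+1}$, this follows from the definition of $\sigma_{k+1}$. If $t<g_{k+1}=g_k^2$, then $\xi<g_k\le\sigma_k$ and $t\le T/2$, so (F) applies.

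It follows that $\|\hat\lambda(t)-\hat\lambda(\sigma_k)\|\le\eta_k/4$. So $\eta_k$ lies between $4/9$ and $4/7$ times $\min_j\hat\lambda_j(t)$, and hence in $[0.4\lambda_{\min},0.6\lambda_{\min}]$. By (12),
$$L\|\hat D(\sigma_k)-\Lambda(T)\|\le(\eta_k/4+L\varepsilon)(T-t)+LR(t)\le\lambda_{\min}(T-t)/5+LR(t).$$

If $k=K$, then $\xi^2<T\le g_K^2$. So $\xi<g_K\le\sigma_K$, and (F) bounds $\eta_K$.

Thus (3) holds with
$$\rho=\Phi+L\Delta\,\mathbf 1\{\xi<g_K\},\qquad\Delta=\|\hat D(\sigma_K)-\hat D(T)\|.$$
By Proposition 1, the regret bound follows once we show $\mathrm E[\Delta\mathbf 1\{\xi<g_K\}]\le cg$.

*Step 3: the final error.* On $\{\xi<g_K\}$, let $J$ be the least $k$ with $g_k>\xi$. Put $h_k=1+\tau_k$ for $k\le K$, and $h_{K+1}=1+\Delta$. For $J\le k\le K$,
$$h_{k+1}\le1+c\sup_{\sigma_k\le t\le T}\|\hat D(t)-\hat D(\sigma_k)\|.\tag{13}$$
For $k<K$ this follows from (F) and from (4) at time $\sigma_{k+1}$. For $k=K$ it is immediate.

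Taking $k=J$ gives $h_{J+1}\le cT$. If $J=1$, it also gives
$$h_2\le Q:=c\Big(1+T\sup_{t\ge g}\|M(t)\|/t\Big).$$
By Lemma 2(c), $\mathrm EQ^2\le cT^2/g=c\,g_K^2$.

For $J<k\le K$, fact (F) gives $\sigma_k\ge T/2$. By (12), the supremum in (13) is then at most $S_k+4\tau_kS_0/T$. Hence
$$h_{k+1}\le W_k\sqrt{h_k},\qquad W_k:=c\Big(1+\frac{S_k}{\sqrt{1+\tau_k}}+\frac{S_0}{\sqrt T}\Big)\ge1.\tag{14}$$
The variables $W_1,\dots,W_K$ are defined on the whole sample space, and Lemma 2(a) gives $\mathrm EW_k^4\le c$. Iterating (14),
$$h_{K+1}\le W\,h_{J+1}^{2^{J-K}},\qquad W=\prod_{k=1}^KW_k^{2^{k-K}}.$$
The weighted AM–GM inequality gives $W^2\le1+\sum_k2^{k-K-1}W_k^4$, so $\mathrm EW^2\le c$.

If $J\ge2$, then $\xi\ge g_{J-1}$. Since $T\le g^{2^K}$,
$$h_{J+1}^{2^{J-K}}\le c\,g^{2^J}=c\,g_{J-1}^4\le c\,\xi^4.$$
If $J=1$, then $h_2^{2^{1-K}}\le Q^{2^{1-K}}$. By Jensen's inequality, the second moment of $Q^{2^{1-K}}$ is at most $(c\,g_K^2)^{2^{1-K}}\le cg^2$. The Cauchy–Schwarz inequality now gives
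$$\mathrm E[\Delta\mathbf 1\{\xi<g_K\}]\le\mathrm E\big[W(Q^{2^{1-K}}+c\,\xi^4)\big]\le cg.$$

*Step 4: counting LPs.* The number of LPs is at most $1+|\{1\le k\le K:\tau_k>\sqrt T\}|$. Because $g\ge4$, we have $K\le\xi$ on $\{\xi\ge g_K\}$, and $J\le\xi$ on the complement.

For $J+3\le k\le K$, two applications of (14) give $\tau_k\le W_{k-1}W_{k-2}^{1/2}(2T)^{1/4}$. By Markov's inequality, the right side exceeds $\sqrt T$ with probability at most $cT^{-1/4}$. Since $4^{2^{K-1}}\le T$, the expected number of LPs is at most $3+\mathrm E\xi+cKT^{-1/4}\le c$. ∎

### C.2 Proof of Theorem 4

Draw $\lambda_1$ uniformly from $[1,2]\cup[7,8]$, and call the two intervals the low and high regimes. Let $g=T^{2/(2^K+1)}$ and $x=\varepsilon^4g$, where $\varepsilon$ is a small absolute constant. We may assume $x\ge1$. Then $T\ge g^{3/2}\ge g/\varepsilon^2$. Define the waste $X$ using class $i=1$.

Except with probability $c/T\le c\varepsilon$, the optimal dual price of the hindsight LP is 3 in the high regime and 1 in the low regime. On that event, duality gives
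$$V^{\rm HO}-V^\pi\ge X+Y.\tag{15}$$
Here $Y$ counts the class 3 requests served in the high regime, and those not served in the low regime. We show that $\mathrm P(X+Y\le x)\le1/2+c\varepsilon$.

*Late first review.* Except with probability $c\varepsilon$, at least $2\lfloor x\rfloor+1$ class 3 requests arrive by time $g$, and at most $9T$ requests arrive in total by then. In that case nothing is blocked before $g$.

Consider the decisions that the initial rule would make on the first $2\lfloor x\rfloor+1$ class 3 requests. They depend only on $U$ and the class 3 arrivals, so they are independent of the regime. With probability $1/2$, the majority decision is the one counted by $Y$. If also $\sigma_1>g$, then $Y>x$. Therefore
$$\mathrm P(Y\le x,\ \sigma_1>g)\le1/2+c\varepsilon.$$

*Early first review.* Put $s=\varepsilon T/\sqrt g$. Then $s\ge s^{1/2^{K-1}}\ge\varepsilon g$ and $g\le T-s$. Proposition 4 with $k=2$, applied for each value of $\lambda_1$, gives
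$$\mathrm P(X\le x,\ \tau_2\ge s)\le c\varepsilon.$$
Chebyshev's inequality gives $\mathrm P(E(s)^c)\le c\varepsilon$.

It remains to bound the probability of the event $\{X\le x,\ E(s),\ \sigma_1\le g,\ \tau_2<s\}$. On this event, Lemma 3 places $\Lambda_1(T)$ in an $\mathcal H_g$-measurable interval. The interval contains at most $c(x+\sum_{j\ne1}\Lambda_j(T-s,T])$ integers. This bound has mean at most $cs$ and is independent of the class 1 arrivals.

Write $\mathrm{Po}(q;\mu)=e^{-\mu}\mu^q/q!$. Given $\mathcal H_g$, the posterior density of $\lambda_1$ depends only on $\Lambda_1(g)$. Let $\varpi$ be its supremum. For every $q$,
$$\int_0^\infty\mathrm{Po}(q;\lambda_1(T-g))\,d\lambda_1=\frac1{T-g}.$$
So each value of $\Lambda_1(T)$ has conditional probability at most $\varpi/(T-g)$. By Bayes' rule,
$$\mathrm E\varpi\le\frac12\sum_{q\ge0}\ \sup_{1\le\lambda_1\le8}\mathrm{Po}(q;\lambda_1g)\le\frac12\Big(\frac{8g+1}{\sqrt g}+1\Big)\le5\sqrt g.$$
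Here we used Lemma 2(d) for $q\le8g$. For $q>8g$, the supremum is attained at $\lambda_1=8$, so those terms sum to at most one. The remaining event thus has probability at most $cs\sqrt g/T=c\varepsilon$.

For small $\varepsilon$, inequality (15) now shows that the loss exceeds $x$ with probability at least $1/4$. The regret averaged over $\lambda_1$ is at least $\varepsilon^4g/4$. ∎

## Appendix D. Lemmas

**Lemma 1.** *Let $B$ be a regular basis.*

*(a) The maps $z^B$ and $z^*$ are $L$-Lipschitz in $d\ge0$.*

*(b) For $d\ge0$, we have $\|z^B(d)-z^*(d)\|\le(1+L\|H\|)\,\|x^B(d)^-\|$.*

*Proof.* Regard $x^B$ and the unique $\tilde r$-optimum $x^*$ as functions of the whole right-hand side $\beta=(C,d)\ge0$. Each $x^B$ is $L$-Lipschitz. The orthant is covered by finitely many closed convex sets, on each of which $x^*$ equals some $x^B$. Splitting a segment along these sets shows that $x^*$ is $L$-Lipschitz, which proves (a).

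For (b), let $x=x^B(\beta)$ and $\beta'=Hx^+=\beta+Hx^-\ge0$. The vector $x^+$ is nonnegative and supported on $B$, so $x^+=x^*(\beta')$. Hence $\|x-x^*(\beta)\|\le\|x^-\|+L\|Hx^-\|$. ∎

**Lemma 2.**

*(a) Let $\sigma\le T$ be a stopping time, $\tau=T-\sigma$, and $S=\sup_{\sigma\le t\le T}\|M(t)-M(\sigma)\|$. Then $\mathrm E[S^2\mid\mathcal F_\sigma]\le c\tau$ and $\mathrm E[S^4\mid\mathcal F_\sigma]\le c(1+\tau)^2$.*

*(b) For $0<\theta\le1$, the variable $G_\theta=\sup_{t\ge0}(\|M(t)\|-\lambda_{\max}\theta t)$ satisfies $\mathrm P(G_\theta>x)\le2ne^{-\theta x}$.*

*(c) For $g>0$, we have $\mathrm E\sup_{t\ge g}\|M(t)\|^2/t^2\le c/g$.*

*(d) A Poisson variable with mean $\mu>0$ takes each value with probability at most $\mu^{-1/2}$.*

*Proof.* Part (a) follows from the strong Markov property and Doob's inequality, since the second and fourth central Poisson moments are $\mu$ and $\mu+3\mu^2$.

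For (b), note that $e^{\pm\theta}-1\mp\theta\le\theta^2$. Hence $\exp(\pm\theta M_j(t)-\lambda_{\max}\theta^2t)$ is a supermartingale. Apply the maximal inequality and a union bound.

For (c), apply Doob's inequality on each interval $[2^qg,2^{q+1}g]$ and sum over $q\ge0$.

Part (d) is trivial for $\mu<1$. Otherwise, the probability at the mode $q=\lfloor\mu\rfloor\ge\mu/2$ is at most $e^{-q}q^q/q!\le(2\pi q)^{-1/2}$. ∎

**Lemma 3.** *Fix a review policy, an index $k$, a pair $i,l$ with $a_{li}>0$, and numbers $x\ge1$ and $s\in(0,T]$. Let $\mathcal H_t$ be generated by $U$, the class $i$ arrivals up to time $t$, and all arrivals of the other classes in $[0,T]$. Put*
$$E(s)=\{\Lambda_i(T-s,T]>x+a_{\max}/a_{\min}\}.$$
*There is an $\mathcal H_{\sigma_k}$-measurable interval $I$, of length at most $c(x+\sum_{j\ne i}\Lambda_j(T-s,T])$, such that $\Lambda_i(T)\in I$ on the event*
$$\{X\le x\}\cap E(s)\cap\{\sigma_k\le T-s<\sigma_{k+1}\}.$$

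*Proof.* Suppose that a resource used by class $i$ blocks some request by time $T-s$. Less than $a_{\max}$ of that resource then remains, so at most $a_{\max}/a_{\min}$ class $i$ requests are served afterwards. On $E(s)$ this forces $X>x$. Hence no such blocking occurs on the stated event.

Consider an auxiliary system that agrees with the real one up to $\sigma_k$. From then until $T-s$, it applies the rules set at review $k$ to the classes $j\ne i$. It ignores class $i$ and treats every resource used by class $i$ as unlimited. Let $\omega$ be the total consumption of resource $l$ by classes $j\ne i$ up to time $T-s$ in this system. By Definition 1, $\omega$ is $\mathcal H_{\sigma_k}$-measurable.

On the stated event, the two systems approve the same requests of classes $j\ne i$ up to time $T-s$. In both, only resources not used by class $i$ can block these requests, and only classes $j\ne i$ consume those resources. By induction over arrivals, the two systems also serve the same requests. Therefore
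$$C_l=(\text{unused capacity of }l)+a_{li}\big(\Lambda_i(T)-\text{unserved class }i\text{ requests}\big)+\omega+\omega',$$
where $0\le\omega'\le a_{\max}\sum_{j\ne i}\Lambda_j(T-s,T]$. Since $X\le x$,
$$C_l-\omega-x-a_{\max}\sum_{j\ne i}\Lambda_j(T-s,T]\ \le\ a_{li}\Lambda_i(T)\ \le\ C_l-\omega+a_{li}x.$$
Dividing by $a_{li}$ gives the interval $I$. ∎
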